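# Pose Graph Optimization Beyond the Single Zero Eigenvalue: Optimal Solutions with Nonzero Duality Gap, Hardness, and Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

Planar *pose graph optimization* (PGO) is a nonconvex least squares problem that recovers poses from relative measurements. Calafiore, Carlone and Dellaert proved that if the penalized pose graph matrix has a single zero eigenvalue (the SZEP), then the duality gap vanishes and the optimal solution is unique and computable. We extend their theorem to problems whose duality gap is not zero.

Our first contribution is an algorithm. Let $S$ be the penalized matrix, $\mu_1\le\mu_2\le\cdots$ its eigenvalues, and $\delta$ the duality gap. If $\|S\|\delta\le C\mu_{k+1}^2$, then a certified $\varepsilon$-optimal solution can be computed from the dual solution in time $(\ell+\log(1/\varepsilon))^{O(k+C)}$, where $\ell$ is the input length. The SZEP is exactly the case $k=1$, $C<1$.

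The second contribution shows that this threshold is nearly sharp. For every $\gamma>0$, the problem is NP-hard already for $k=2$ and $C=\log^\gamma(\|S\|/\mu_3)$.

The third contribution removes the SZEP from the uniqueness statement. On every connected graph and for almost all measurements, the optimal solution is unique, and the SZEP is necessary as well as sufficient for zero duality gap.

## 1 Introduction

In PGO, each node of a graph carries an unknown position and orientation, and each edge carries a noisy measurement of a relative pose. One looks for the poses that fit the measurements best. The problem underlies robot localization and mapping, where a wrong local minimum produces a distorted map. It is therefore important to know when the global minimum can be found and certified.

**Related work in robotics.** Calafiore, Carlone and Dellaert [1] write planar PGO in complex variables and study its Lagrangian dual. They prove that the *single zero eigenvalue property* (SZEP) implies zero duality gap, uniqueness, and recovery of the solution from an eigenvector. For a multiple zero eigenvalue they give only a heuristic, and they leave uniqueness in general instances open.

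Later work finds conditions under which the gap vanishes. Rosen et al. [2] and Fan et al. [3] prove this for sufficiently small noise, and Ding et al. [4] give an explicit noise bound. Eriksson et al. [5] give residual bounds for rotation averaging. None of these guarantees applies to an instance with positive gap. Sum-of-squares relaxations are proposed in [6], but no polynomial-time relaxation is exact on all instances unless P = NP. Uniqueness with probability one is known for the rotation subproblem with angular cost [7].

**Related work in other fields.** For phase synchronization, the semidefinite relaxation is exact under suitable random noise [8, 9], while the general problem is NP-hard [10]. The work closest to ours concerns binary quadratic programs. Malik et al. [11] and Sun et al. [12] use the null space of the optimal dual matrix to test for zero gap and to improve the dual bound, in polynomial time when the nullity is fixed. Their improved bounds need not reach the optimum. Without a bound on the nullity, recognizing zero gap is NP-complete [13].

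Searching a low eigenspace is also a familiar device in approximation algorithms [15, 16]. We combine it with a Lyapunov–Schmidt type elimination, which gives a polylogarithmic dependence on the accuracy. Finally, strict complementarity is generic when all the data of a semidefinite program vary freely [17]. That result does not cover PGO with a fixed graph and fixed weights.

**Contribution.** Sections 2 and 3 fix notation and recall the theorem of [1].

Section 4 introduces the *small gap property*
$$\|S\|\,\delta\le C\,\mu_{k+1}(S)^2,$$
and shows that the SZEP is its case $k=1$, $C<1$. For general $k$ and $C$, we prove that the optimal solutions can be described, to exponential accuracy, by $O(k+C)$ real parameters. We also prove generic uniqueness and generic necessity of the SZEP (Theorem 1).

Section 5 contains the main result (Theorem 2): for all fixed $k$ and $C$, PGO is solved and certified in polynomial time.

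Section 6 shows that the property survives outliers, and that it holds on open sets of arbitrarily large instances with positive gap. It then shows that a very slowly growing $C$ already makes the problem NP-hard (Theorem 3).

## 2 Notation and preliminary concepts

### 2.1 Notation

We write $\mathrm i$ for the imaginary unit, $\mathbb T$ for the unit circle, and $\circ$ for the entrywise product. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The eigenvalues of a Hermitian matrix $S$ are $\mu_1(S)\le\mu_2(S)\le\cdots$. A complex number is *rational* if its real and imaginary parts are. Running times count bit operations, and constants in $O(\cdot)$ are absolute.

### 2.2 Graph terminology

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is connected, with $n\ge2$ nodes and $m$ edges. An edge $e=(i,j)$ is an ordered pair of distinct nodes, with tail $i$ and head $j$. As in [1], no ordered pair is repeated. Connectivity, cycles and bridges refer to the underlying undirected multigraph.

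A *circulation* is a function on the edges with zero net outflow at every node. An oriented cycle is identified with its circulation $\chi\in\{0,\pm1\}^m$.

### 2.3 Computational and algebraic tools

We use three standard facts.

**(F1)** Consider $q$ polynomial inequalities of degree at most $D\ge2$ in $d$ real variables, with rational coefficients of bit length at most $b$. Their solvability can be decided in time $b^{O(1)}(qD)^{O(d)}$ [18].

**(F2)** The eigenvalues and an orthonormal eigenbasis of a rational Hermitian matrix can be computed to $b$ bits in time polynomial in $b$ and the input length. Fixed polynomial inequalities between two eigenvalues can be decided exactly in polynomial time [21]. A rational feasible point of problem (2) below, within $2^{-b}$ of the optimal value, can also be computed in polynomial time [19].

**(F3)** Semialgebraic maps do not increase dimension. A semialgebraic subset of $\mathbb R^d$ with empty interior has dimension less than $d$. A semialgebraic function is differentiable outside a set of lower dimension [20].

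## 3 Pose graph optimization and Lagrangian duality

### 3.1 The primal problem

Each edge has a translation measurement $\Delta_e\in\mathbb C$, a rotation measurement $z_e\in\mathbb T$, and weights $\tau_e,\kappa_e>0$. The problem is
$$f^\star=\min_{p\in\mathbb C^n,\ r\in\mathbb T^n}f(p,r),\qquad f(p,r)=\sum_{e=(i,j)}\tau_e|p_j-p_i-\Delta_er_i|^2+\kappa_e|r_j-z_er_i|^2. \tag{1}$$
The formulation in [1] has unit weights.

Fix $p_1=0$. For each $r\in\mathbb C^n$, the optimal $p$ is the unique solution of a Laplacian system, and $\min_pf(p,r)=r^*Qr$ for a Hermitian matrix $Q\succeq0$. The Laplacian does not depend on the measurements. Hence the entries of $Q$ are polynomials in their real and imaginary parts.

### 3.2 The dual problem

For $\lambda\in\mathbb R^n$, the *penalized matrix* is $S(\lambda)=Q-\operatorname{diag}(\lambda)$. The dual problem is
$$d^\star=\max\Big\{\sum_i\lambda_i:\ S(\lambda)\succeq0\Big\}. \tag{2}$$
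Its own dual minimizes $\operatorname{Tr}(QX)$ over matrices $X\succeq0$ with unit diagonal. Both problems are strictly feasible, so both attain the value $d^\star$.

The *gap* of a dual-feasible $\lambda$ is
$$\delta(\lambda)=f^\star-\sum_i\lambda_i=\min_{r\in\mathbb T^n}r^*S(\lambda)r .$$
At an optimal $\lambda^\star$ it equals the duality gap $f^\star-d^\star$.

The matrix $S(\lambda)$ is the Schur complement of the position block in the matrix $\tilde W(\lambda)$ of [1]. The two matrices are positive semidefinite together and have the same nullity. Thus the SZEP says that zero is a simple eigenvalue of $S(\lambda^\star)$.

**Theorem A (Calafiore, Carlone and Dellaert [1]).** *If the SZEP holds, then $f^\star=d^\star$, the solution of (1) is unique up to a rigid motion, and it is obtained by scaling a null vector of $\tilde W(\lambda^\star)$.*

We also need a stability estimate for $\lambda^\star$. For related statements in the binary case, see [11, 14].

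**Lemma 1 (Stability of the dual solution).** *Every dual-feasible $\lambda$ satisfies*
$$\|\lambda-\lambda^\star\|^2\le\|S(\lambda)\|\Big(d^\star-\sum_i\lambda_i\Big).$$
*In particular, $\lambda^\star$ is unique.*

**Proof.** Let $X=YY^*$ be optimal. The rows of $Y$ have unit norm, and $S(\lambda^\star)Y=0$ by complementary slackness. Hence $S(\lambda)Y=\operatorname{diag}(\lambda^\star-\lambda)Y$, and
$$\|\lambda-\lambda^\star\|^2=\|S(\lambda)Y\|_F^2\le\|S(\lambda)\|\operatorname{Tr}(S(\lambda)X).$$
The trace equals $d^\star-\sum_i\lambda_i$. ∎

## 4 Analysis beyond the single zero eigenvalue

### 4.1 The small gap property

**Definition 1 (Small gap property).** Let $1\le k<n$ and $C>0$. A dual-feasible $\lambda$ satisfies $\mathrm{SGP}(k,C)$ if $S=S(\lambda)$ has $\mu_{k+1}(S)>0$ and
$$\|S\|\,\delta(\lambda)\le C\,\mu_{k+1}(S)^2. \tag{3}$$

The first $k$ eigenvalues need not vanish. The condition is unchanged when the cost is rescaled.

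**Remark 1 (The full penalized matrix).** The value $r^*S(\lambda)r$ is the minimum of the form $\tilde W(\lambda)$ over the positions. For dual-feasible $\lambda$, the min-max principle therefore gives $\mu_j(\tilde W(\lambda))\le\mu_j(S(\lambda))$ and $\|S(\lambda)\|\le\|\tilde W(\lambda)\|$. So it suffices to verify (3) with $\tilde W(\lambda)$ in place of $S$.

Call $r\in\mathbb T^n$ *stationary* if $Sr=\eta\circ r$ for some $\eta\in\mathbb R^n$. Every optimal $r$ is stationary. For a stationary $r$,
$$\|\eta\|^2=\|Sr\|^2\le\|S\|\,r^*Sr. \tag{4}$$

**Proposition 1 (The SZEP as a special case).** *The SZEP holds if and only if some $\lambda$ satisfies $\mathrm{SGP}(1,C)$ with $C<1$.*

**Proof.** Under the SZEP, $\delta(\lambda^\star)=0$ by Theorem A, and $\mu_2(S(\lambda^\star))>0$.

Conversely, let $r$ be optimal. By (3) and (4), $\|\eta\|<\mu_2(S)$. By Weyl's inequality, $S(\lambda+\eta)$ has a positive second eigenvalue. It also annihilates $r$, so it is positive semidefinite with a simple zero eigenvalue. Finally, $\sum_i(\lambda_i+\eta_i)=r^*Qr=f^\star$, so $\lambda+\eta=\lambda^\star$. ∎

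### 4.2 A low-dimensional description of the optimal solutions

When the duality gap is positive, no optimal solution lies in the null space of $S(\lambda^\star)$. The next proposition replaces this linear space by the images of a few polynomial maps.

**Proposition 2 (Polynomial parametrization).** *Let $S\succeq0$ be a rational $n\times n$ matrix of bit length $\ell$, with $\mu=\mu_{k+1}(S)>0$. Let $C\le n$ and $N$ be positive integers. In time $(\ell+N)^{O(k+C)}$ one can list $n^{O(C)}$ polynomial maps $\Phi:\mathbb R^d\to\mathbb C^n$ such that:*

1. *each map has $d\le2k+O(C)$ variables, degree $O(nN\sqrt C)$, and rational coefficients of bit length $(\ell+N)^{O(1)}$;*
2. *every stationary $r$ with $\|S\|\,r^*Sr\le C\mu^2$ is within distance $2^{-N}$ of the image of one of the maps.*

The proof is in Appendix 8.1. The parameters are the components of $r$ along the $k$ lowest eigenvectors, together with the unknowns at $O(C)$ exceptional nodes. At the other nodes, the stationarity equations are solved by a convergent series. Neither the number of maps nor their degree depends on the ratio $\|S\|/\mu$.

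### 4.3 Uniqueness and necessity of the SZEP

**Theorem 1 (Generic uniqueness and a converse to Theorem A).** *Fix any connected graph and any positive weights. There is a semialgebraic set of measure zero in $(\mathbb C\times\mathbb T)^m$ such that, for all measurements outside it:*

1. *the solution of (1) is unique up to a rigid motion, whatever the duality gap;*
2. *the duality gap is zero if and only if the SZEP holds.*

The proof is in Appendix 8.2. Both conclusions hold with probability one under any noise model with a density, at any noise level. The second one also shows that almost every instance outside the SZEP has a positive gap. A method restricted to zero gap can therefore enlarge the class in Theorem A only by a null set.

## 5 Algorithms

Optimal poses are generally irrational. We therefore ask for a feasible rational solution of cost at most $f^\star+\varepsilon$, in time polynomial in $\log(1/\varepsilon)$.

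### 5.1 Case 1: a dual-feasible point is given

**Theorem 2 (Optimal solutions with nonzero duality gap).** *Consider a rational PGO instance and a rational dual-feasible $\lambda$, of total bit length $\ell$, and put $S=S(\lambda)$. Let $k<n$ and $C$ be positive integers with $\mu_{k+1}(S)>0$, and let $0<\varepsilon<1$. A deterministic algorithm computes, in time*
$$\big(\ell+\log(1/\varepsilon)\big)^{O(k+C)},$$
*a feasible solution whose cost $\hat f$ has the following properties.*

1. *If $\lambda$ satisfies $\mathrm{SGP}(k,C)$, then $\hat f\le f^\star+\varepsilon$.*
2. *Whether or not it does, the test*
$$\hat f-\varepsilon\le\sum_i\lambda_i+\frac{C\mu_{k+1}(S)^2}{\|S\|} \tag{5}$$
*certifies that $\hat f\le f^\star+\varepsilon$. The test succeeds whenever $\mathrm{SGP}(k,C)$ holds.*

**Proof.** Rescale the cost and $\varepsilon$ so that $\|S\|\le1$, and put $g(x)=x^*Sx$. Let $N$ be the least positive integer with $\varepsilon_1=2^{-N}\le\varepsilon/(20n)$. If $C\le n$, construct the list of Proposition 2. If $C>n$, use instead the identity map of $\mathbb C^n=\mathbb R^{2n}$.

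For a listed map $\Phi$ and a number $t$, consider the system
$$(1-\varepsilon_1)^2\le|\Phi_i(\xi)|^2\le(1+\varepsilon_1)^2\quad(1\le i\le n),\qquad g(\Phi(\xi))\le t. \tag{6}$$
It has $O(k+C)$ variables, so (F1) decides it within the stated time. By bisection, find the least multiple $t\in[0,4n]$ of $\varepsilon_1$ for which (6) is solvable for some $\Phi$. If there is none, return any feasible solution.

Otherwise fix this $t$ and $\Phi$. Bisect on the real and imaginary parts of each $\Phi_i$, adding the resulting bounds to (6). This locates $\Phi(\xi)$, for some solution $\xi$, in a box of side $\varepsilon_1$. Normalize the entries of a corner of the box and approximate them by rational points of $\mathbb T$. We obtain $\hat r\in\mathbb T^n$ with $|\hat r_i-\Phi_i(\xi)|\le5\varepsilon_1$ for all $i$. Return $\hat r$ with its optimal positions. Since
$$|g(x)-g(x')|\le(\|x\|+\|x'\|)\,\|x-x'\|,$$
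we have $g(\hat r)\le t+15n\varepsilon_1$.

Suppose that $\mathrm{SGP}(k,C)$ holds, and let $r$ be optimal. Some point $\Phi(\xi)$ is within $\varepsilon_1$ of $r$. It satisfies the modulus bounds in (6), so the bisection succeeds with
$$t\le g(r)+3\sqrt n\,\varepsilon_1+\varepsilon_1 .$$
Hence $g(\hat r)\le g(r)+19n\varepsilon_1$. This proves the first claim, and (5) then follows from (3).

If $\mathrm{SGP}(k,C)$ fails, then $f^\star$ exceeds the right side of (5). So (5) implies $\hat f\le f^\star+\varepsilon$ in this case too. ∎

The second claim means that the gap need not be known in advance. One can increase $k$ and $C$ until the test succeeds.

### 5.2 Case 2: the dual problem has to be solved first

The vector $\lambda^\star$ may be irrational, but an approximation suffices.

**Corollary 1 (Using the optimal dual solution).** *Suppose that $\lambda^\star$ satisfies $\mathrm{SGP}(k,C)$ for positive integers $k,C$, and put $\mu=\mu_{k+1}(S(\lambda^\star))$. Then a certified $\varepsilon$-optimal solution can be computed, without a given dual point, in time $(\ell+|\log\mu|+\log(1/\varepsilon))^{O(k+C)}$.*

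**Proof.** Compute a rational dual-feasible $\lambda$ with $d^\star-\sum_i\lambda_i\le2^{-b}$. Since $d^\star\ge0$, we have $\|S(\lambda)\|\le\operatorname{Tr}S(\lambda)\le\operatorname{Tr}Q+1$. Lemma 1 gives
$$\|\lambda-\lambda^\star\|_1\le\zeta:=\big(n(\operatorname{Tr}Q+1)2^{-b}\big)^{1/2}.$$
Write $\mu'=\mu_{k+1}(S(\lambda))$ and $L'=\|S(\lambda)\|$. Double $b$ until $\mu'>0$ and $\zeta\le\mu'^2/(4L')$. By Weyl's inequality, this happens with $b$ polynomial in $\ell+|\log\mu|$.

At that point $\mu\le\frac54\mu'$, $\|S(\lambda^\star)\|\ge\frac34L'$, and $\delta(\lambda)\le\delta(\lambda^\star)+\zeta$. Therefore
$$L'\delta(\lambda)\le\tfrac43C\mu^2+\tfrac14\mu'^2\le3C\mu'^2 .$$
Apply Theorem 2 with $3C$ in place of $C$. ∎

### 5.3 Pseudocode

> **Algorithm 1: Solving PGO under the small gap property.**
>
> *Input:* an instance, $k$, $C$, $\varepsilon$, and optionally a dual-feasible $\lambda$.
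>
> 1. If $\lambda$ is not given, compute it as in Corollary 1 and replace $C$ by $3C$.
> 2. List the maps $\Phi$ for $S(\lambda)$.
> 3. Find by bisection the least $t$ for which one of the systems (6) is solvable.
> 4. Round a corresponding point $\Phi(\xi)$ to $\hat r\in\mathbb T^n$, and solve for the positions.
> 5. Return the poses, labeled `certified` if (5) holds and `unknown` otherwise.

We have not optimized the constant in the exponent, which is large. Algorithm 1 establishes a complexity bound and is not proposed as a practical solver.

## 6 Examples, counterexamples and discussion

**The small gap property survives outliers.** The next proposition allows arbitrary measurements to be added to an instance that satisfies the SZEP.

**Proposition 3 (Adding arbitrary nodes and edges).** *Suppose that a connected subgraph on $n-k+1\ge2$ nodes satisfies the SZEP. Let $\mu$ be the second eigenvalue of its penalized matrix, and let $\lambda$ be its dual solution padded with zeros. Extend its optimal poses arbitrarily to the other nodes, and let $E$ be the resulting cost of the remaining edges. Then $\lambda$ satisfies $\mathrm{SGP}(k,C)$ for every positive $C\ge\|S(\lambda)\|E/\mu^2$.*

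**Proof.** Adding edges increases the quadratic form $Q$. Thus $S(\lambda)$ dominates the penalized matrix of the subgraph, padded with $k-1$ zero rows and columns. Hence $S(\lambda)\succeq0$ and $\mu_{k+1}(S(\lambda))\ge\mu$. The extended poses show that $\delta(\lambda)\le E$. ∎

For example, take unit weights and maximum degree $d_{\max}$. Suppose that all $|\Delta_e|$ and all distances between the extended positions are at most $\rho$. Then $\|Q\|\le(2+\rho^2)d_{\max}$, stationarity gives $|\lambda_i|\le2(1+\rho^2)d_{\max}$, and each edge costs at most $4(1+\rho^2)$. With $b\,d_{\max}$ added edges we may take
$$C=\big\lceil16\,b\,(1+\rho^2)^2(d_{\max}/\mu)^2\big\rceil .$$
So when $\rho$ and $d_{\max}/\mu$ are bounded, PGO remains polynomial after adding any fixed number of completely corrupted nodes.

**Open sets of instances with positive gap.** Fix an instance on $k$ nodes with positive duality gap; Appendix 8.3 constructs one. Identify one of its nodes with a node of a bounded-degree expander that has unit weights and measurements $\Delta_e=0$, $z_e=1$. A solution of the primal problem or of its relaxation extends to the expander at no cost, so the gap is unchanged.

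Here $f^\star$ and $\|Q\|$ are bounded, and $\mu_{k+1}(Q)$ is at least the spectral gap of the expander. Hence $\lambda=0$ satisfies (3) strictly, with $k$ and $C$ independent of $n$. By continuity, both this inequality and the positive gap persist under all sufficiently small changes of the measurements.

**Counterexamples with two zero eigenvalues.** One might hope that a bound on the multiplicity alone makes PGO tractable. The next theorem rules this out unless P = NP.

**Theorem 3 (Hardness just above the threshold).** *Fix $\gamma>0$. Computing $f^\star$ to within $\varepsilon$, with $\varepsilon$ given in binary, is NP-hard on rational instances with unit weights for which $S=S(\lambda^\star)$ has exactly two zero eigenvalues and*
$$\|S\|\,(f^\star-d^\star)\le\mu_3(S)^2\Big(\log_2\frac{\|S\|}{\mu_3(S)}\Big)^{\gamma}.$$
*In these instances, $|\log\mu_3(S)|$ is polynomial in the input length.*

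The proof is in Appendix 8.3. With the normalization $\|S\|=1$, a gap of any constant times $\mu_3^2$ is tractable, while a gap of $\mu_3^2\log^\gamma(1/\mu_3)$ is NP-hard. In particular, the exponent $2$ in (3) is optimal unless P = NP.

## 7 Conclusion

The SZEP is the first case of a two-parameter family of spectral conditions. Each fixed member of the family gives certified global solutions in polynomial time, including on instances with positive duality gap. The admissible gap is optimal up to an arbitrarily small power of a logarithm. For almost all measurements, the solution is unique without any spectral condition, and the SZEP characterizes zero duality gap. Finding a practical algorithm with the guarantee of Theorem 2 remains open.

## 8 Appendix

Symbols introduced in each proof are local to it.

### 8.1 Proof of Proposition 2: Polynomial Parametrization

**Step 1: normalization.** Rescale $S$ so that $\frac1{16}\le\|S\|\le\frac14$. Choose a power of two $s$ with $2s^2\le\mu\le16s^2$, so that $s^2\le\frac18$. Let $P$ be the orthogonal projector onto $k$ lowest eigenvectors. By (F2), compute a rational $V\in\mathbb C^{n\times k}$ with $\|VV^*-P\|\le s/n$. This takes polynomial time, because a nonzero eigenvalue of $S$ is at least $2^{-\ell^{O(1)}}$.

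Put $M=S+2s^2VV^*$. Since $S+2s^2P\succeq2s^2I$, we have
$$s^2I\preceq M\preceq I. \tag{7}$$

Let $r$ be as in the statement, with $Sr=\eta\circ r$. By (4), $\|\eta\|^2\le256Cs^4$. Also,
$$\|r-Pr\|^2\le r^*Sr/\mu\le C\mu/\|S\|\le256Cs^2 .$$
With $R=17\sqrt C$ and $\zeta=V^*r$, it follows that
$$\|\eta\|\le Rs^2,\qquad\|r-V\zeta\|\le Rs .$$

Let $A=\{i:|r_i-(V\zeta)_i|>\frac12\}$, so that $|A|\le4R^2$. Set $v_i=r_i$ for $i\in A$ and $v_i=(V\zeta)_i$ otherwise. Then $|v_i|\ge\frac12$ for all $i$. Write
$$r=v+sx,\qquad\eta=s^2t,\qquad y_i=(x_i,t_i)\in\mathbb C\times\mathbb R .$$
The vector $y\in\mathbb R^{3n}$ satisfies $\|y\|\le2R$.

**Step 2: a well-conditioned quadratic system.** The equations $Mr=\eta\circ r+2s^2V\zeta$ and $|r_i|^2=1$ become
$$Jy=c+B(y,y), \tag{8}$$
where
$$\begin{aligned}
Jy&=\big(s^{-2}Mx-s^{-1}t\circ v,\ \ 2s^{-1}\operatorname{Re}(\bar v\circ x)\big),\\
c&=\big(s^{-3}(2s^2V\zeta-Mv),\ \ s^{-2}(\mathbf 1-\bar v\circ v)\big),
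\end{aligned}$$
and $B$ is the symmetric real-bilinear map with $B(y,y)_i=(t_ix_i,-|x_i|^2)$. Since $|B(y,y)_i|\le|y_i|^2$, polarization gives
$$|B(y,y')_i|\le|y_i|\,|y_i'|. \tag{9}$$

We claim that $J$ is invertible and that $G=J^{-1}$ satisfies $\|G\|\le7$. Suppose that $J(x,t)=(a,b)$, and write $\|x\|_M^2=x^*Mx$. Set
$$x^0_i=\frac{s\,b_iv_i}{2|v_i|^2},\qquad x^1=x-x^0 .$$
Then $\|x^0\|_M\le s\|b\|$ and $\operatorname{Re}(\bar v\circ x^1)=0$. Take the real inner product of the first equation with $x^1$. The term containing $t$ vanishes, and (7) gives
$$\|x^1\|_M^2\le s^2\|x^1\|\,\|a\|+\|x^1\|_M\|x^0\|_M\le s\|x^1\|_M(\|a\|+\|b\|).$$
Thus $\|x\|_M\le s(\|a\|+2\|b\|)$, and hence $\|x\|\le\|a\|+2\|b\|$.

Next, $t\circ v=s^{-1}Mx-sa$ and $\|Mx\|\le\|x\|_M$, so $\|t\|\le4(\|a\|+\|b\|)$. Altogether $\|(x,t)\|^2\le37\|(a,b)\|^2$. Since $J$ is square, the claim follows.

**Step 3: approximation to constant accuracy.** Put $\beta=1/400$ and $y^{(0)}=0$. Given $y^{(j)}$, define
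$$I_j=\{i:|y_i-y_i^{(j)}|>\beta\}.$$
Let $\hat y^{(j)}$ agree with $y$ on $I_0\cup I_j$ and with $y^{(j)}$ elsewhere. Set
$$y^{(j+1)}=G\big(c+B(\hat y^{(j)},\hat y^{(j)})\big). \tag{10}$$

Outside $I_0$ we have $|y_i|\le\beta$ and $|\hat y_i^{(j)}|\le2\beta$, while $y-\hat y^{(j)}$ vanishes on $I_0$. By (8) and (9),
$$\|y-y^{(j+1)}\|=\|GB(y+\hat y^{(j)},\,y-\hat y^{(j)})\|\le21\beta\|y-\hat y^{(j)}\|\le\tfrac12\|y-y^{(j)}\| .$$
Consequently,
$$\|y-y^{(j)}\|\le2^{1-j}R,\qquad|I_j|\le4^{1-j}R^2/\beta^2. \tag{11}$$
In particular, $\sum_j|I_j|=O(C)$.

Let $T=\lceil\log_2(2R/\beta)\rceil$, $\hat y=\hat y^{(T)}$ and $h=y-\hat y$. Then $\|h\|\le\beta$, and $h$ vanishes on $I_0$.

**Step 4: approximation to exponential accuracy.** Continuing (10) would double the degree at every step, so we switch to a series. Let $\Pi$ be the projector that sets the blocks in $I_0$ to zero. By (8),
$$h=a+\Pi G\big(2B(\hat y,h)+B(h,h)\big),\qquad a:=\Pi\big(G(c+B(\hat y,\hat y))-\hat y\big). \tag{12}$$
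For every $u$ in the range of $\Pi$, (9) gives $\|B(\hat y,u)\|\le2\beta\|u\|$. Hence $\|a\|\le\beta+35\beta^2\le2\beta$.

Define
$$h_1=a,\qquad h_{j+1}=\Pi G\Big(2B(\hat y,h_j)+\sum_{l=1}^{j-1}B(h_l,h_{j-l})\Big), \tag{13}$$
and let $\sigma_q=\sum_{j\le q}2^j\|h_j\|$. Then $\sigma_1\le4\beta$ and
$$\sigma_{q+1}\le4\beta+14(4\beta\sigma_q+\sigma_q^2).$$
Since $14\cdot96\beta\le4$, induction gives $\sigma_q\le8\beta$ for all $q$.

The series $\tilde h=\sum_jh_j$ therefore converges absolutely, with $\|\tilde h\|\le4\beta$. Summing (13) shows that $\tilde h$ also solves (12). Subtracting the two equations gives
$$\|h-\tilde h\|\le7(4\beta+5\beta)\|h-\tilde h\| ,$$
so $\tilde h=h$. The tail after $N$ terms has norm at most $8\beta\,2^{-N}$. It follows that
$$v+s\Big[\hat y+\sum_{j\le N}h_j\Big]_x \tag{14}$$
is within $2^{-N}$ of $r$, where $[\,\cdot\,]_x$ extracts the complex component of each block.

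**Step 5: the list of maps.** Enumerate all tuples $(A,I_0,\dots,I_T)$ with $|A|\le4R^2$ and with the size bounds in (11). There are $(n+1)^{O(C)}$ of them. For each tuple, treat the following as independent variables:

- the vector $\zeta\in\mathbb C^k$;
- the entries $v_i$ for $i\in A$;
- the blocks $y_i$ for $i\in\bigcup_jI_j$;
- one further real number $\omega$.

This gives $d\le2k+O(C)$ real variables. Replace $G$ by $\omega\operatorname{adj}(J)$ in (10), in the definition of $a$, and in (13). Then (14) becomes a polynomial map $\Phi$. For the tuple and the values that come from $r$, with $\omega=1/\det J$, its value is within $2^{-N}$ of $r$.

It remains to bound the size of $\Phi$. The $3n\times3n$ matrix $J$ is affine in the variables, so $\omega\operatorname{adj}(J)$ has degree at most $3n$. The vector $c$ has degree at most $2$. By induction, $\hat y^{(j)}$ has degree at most $2^j(3n+1)-3n$. With $D=2^{T+1}(3n+1)=O(n\sqrt C)$, a second induction gives $\deg h_j\le jD$. So $\deg\Phi=O(nN\sqrt C)$.

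The entries of $\omega\operatorname{adj}(J)$, $c$ and $v$ have coefficients of polynomial bit length. The map $\Phi$ is built from them and from the variables by polynomially many additions and multiplications, with formal degree $O(2^TN)$. Its coefficients therefore have polynomial bit length as well. Each polynomial involved has at most $(nN)^{O(d)}$ monomials, so all of them can be expanded within the stated time. ∎

### 8.2 Proof of Theorem 1: Generic Uniqueness and Necessity of the SZEP

Normalize all solutions by $p_1=0$ and $r_1=1$. We express the measurements in terms of an optimal solution and its residuals, and show that a failure of either claim forces a nontrivial equation.

**Step 1: parametrization.** At an optimal $(p,r)$, define for each edge $e=(i,j)$
$$F_e=\tau_e(p_j-p_i-\Delta_er_i),\qquad \mathrm e^{\mathrm i\alpha_e}=z_er_i\bar r_j,\qquad c_e=\kappa_e\sin\alpha_e+\operatorname{Im}(\bar F_ep_j).$$
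Stationarity in the positions says that $F$ is a complex circulation. Stationarity in the orientation of node $a$ says that
$$\sum_{e=(a,j)}\Big(\kappa_e\sin\alpha_e+\operatorname{Im}\big(\bar F_e(p_j-p_a)\big)\Big)-\sum_{e=(i,a)}\kappa_e\sin\alpha_e=0. \tag{15}$$
Since $F$ is a circulation, (15) says that $c$ is a real circulation.

Thus $w=(p,F,c)$ lies in a fixed real vector space $\mathcal W$ of dimension $2(n-1)+3(m-n+1)$. On $\mathcal W$ define the polynomials
$$\sigma_e(w)=\big(c_e-\operatorname{Im}(\bar F_ep_j)\big)/\kappa_e .$$
Then $\sin\alpha_e=\sigma_e$ and $\cos\alpha_e=g_e:=\beta_e\sqrt{1-\sigma_e^2}$ for some signs $\beta_e$. The measurements are recovered by
$$\Delta_e=\bar r_i(p_j-p_i-F_e/\tau_e),\qquad z_e=\bar r_ir_j(g_e+\mathrm i\sigma_e). \tag{16}$$

We have $\dim\mathcal W+(n-1)=3m$. By (F3), any lower-dimensional semialgebraic set of vectors $w$ accounts, through (16), for a null set of measurements. Since $\sigma_e(0)=0$, the equations $\sigma_e^2=1$ define such a set. We may therefore assume that $w$ lies in
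$$U=\{w:|\sigma_e(w)|<1\text{ for all }e\}.$$

**Step 2: the signs at an optimal solution.** If $e$ is a bridge, then $\sigma_e\equiv0$. Rotating the side that contains its head, about the head, changes only the rotation term of $e$. Optimality gives $\alpha_e=0$, so $\beta_e=1$.

Call two distinct non-bridge edges *twins* if $\sigma_e\equiv\pm\sigma_{e'}$ on $\mathcal W$. Setting $F=0$ shows that twins lie on the same cycles and have equal weights $\kappa$. In particular, they form a two-edge cut. Setting $c=0$ then shows that they have the same head $j$. Hence their tails differ, and $\sigma_{e'}\equiv-\sigma_e$.

Twins have equal signs. Otherwise $\mathrm e^{\mathrm i\alpha_e}+\mathrm e^{\mathrm i\alpha_{e'}}=0$. Rotate the side of the cut that contains $j$ about $p_j$, by an angle $\psi$. Only the rotation terms of $e$ and $e'$ change, and their sum stays constant. So every rotated configuration is optimal and satisfies (15). But at the tail of $e$, the only term of (15) that varies is $\kappa_e\sin(\alpha_e-\psi)$. This is a contradiction.

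Call $\beta$ *admissible* if it equals $1$ on bridges and agrees on twins. We have shown that optimal solutions have admissible signs.

**Step 3: changing signs.** Let $H(w,g)$ be a polynomial with complex coefficients. Suppose that, for $\beta=\mathbf 1$, it is nonzero at some point of $U$. We claim that for every admissible $\beta$, its zero set in $U$ has lower dimension.

Group the non-bridge edges into classes of twins, allowing singletons, and choose one representative per class. The polynomials $1\pm\sigma_e$ are irreducible over $\mathbb C$, because they have degree one in $c$ and the part involving $c$ has constant coefficients. They have constant term $1$, and they are pairwise distinct as $e$ runs over the representatives. So no nonempty product of the corresponding radicands $1-\sigma_e^2$ is a square in $\mathbb C(w)$.

By the standard criterion for multiquadratic extensions, the products $\prod_{e\in K}g_e$, over subsets $K$ of representatives, are linearly independent over $\mathbb C(w)$ on every ball in $U$. Using admissibility and $g_e^2=1-\sigma_e^2$, write
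$$H=\sum_KH_K(w)\prod_{e\in K}g_e .$$
The polynomials $H_K$ do not depend on $\beta$. If $H$ vanished on a ball for one admissible $\beta$, all $H_K$ would be zero, contrary to the assumption. The claim follows from (F3).

**Step 4: necessity of the SZEP.** The matrix $\hat Q=\operatorname{diag}(\bar r)\,Q\operatorname{diag}(r)$ is the matrix $Q$ for the measurements $p_j-p_i-F_e/\tau_e$ and $g_e+\mathrm i\sigma_e$. It is therefore polynomial in $(w,g)$.

Let $H_0$ be the determinant of $\hat Q-\operatorname{diag}(\operatorname{Re}\hat Q\mathbf 1)$ with its first row and column deleted. At $w=0$ and $\beta=\mathbf 1$, this is a reduced Laplacian determinant of a connected graph, so it is positive. By Step 3, after discarding a null set of measurements, $H_0\ne0$ at every optimal solution.

If the gap is zero, then $S(\lambda^\star)r=0$, so $\lambda^\star=\hat Q\mathbf 1$. Now $H_0\ne0$ gives $\operatorname{rank}S(\lambda^\star)=n-1$, which is the SZEP. The converse is Theorem A.

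**Step 5: uniqueness.** For an oriented cycle $\chi$ and a nonempty subset $K$ of its edges, put
$$H_{\chi,K}=\prod_{e\in K}(g_e+\mathrm i\chi_e\sigma_e)^4-1 .$$
Take $\beta=\mathbf 1$ and $w=(0,0,t\chi)$ with small $t>0$. Every factor then has a small positive argument, so $H_{\chi,K}\ne0$. By Step 3, we may assume that all $H_{\chi,K}$ are nonzero at every optimal solution. By (F3), we may also assume that $f^\star$ is differentiable at the given measurements.

For a fixed optimal $(p,r)$, the difference $f(p,r)-f^\star$ is a nonnegative function of the measurements that vanishes at the given ones. Hence
$$\frac{\partial f^\star}{\partial\arg z_e}=2\kappa_e\sin\alpha_e .$$
Any two optimal solutions therefore satisfy $\alpha'_e\in\{\alpha_e,\pi-\alpha_e\}$ modulo $2\pi$, on every edge.

If the solutions differ, connectivity gives an edge with $\alpha'_e\ne\alpha_e$. By Step 2 it is not a bridge. Choose a cycle $\chi$ through it, and let $K$ consist of the edges of the cycle on which the two angles differ. The sum $\sum_e\chi_e\alpha_e$ modulo $2\pi$ depends only on the measurements, so
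$$\sum_{e\in K}\chi_e(2\alpha_e-\pi)\equiv0\pmod{2\pi}.$$
Doubling this relation gives $H_{\chi,K}=0$, a contradiction. ∎

### 8.3 Proof of Theorem 3: Hardness with Two Zero Eigenvalues

We reduce from Max-Cut on a simple graph with $N\ge2$ vertices. Let $B$ be its adjacency matrix plus $NI$, so that $I\preceq B\preceq2NI$. The integer
$$\mathrm{opt}=\min_{\chi\in\{\pm1\}^N}\chi^\top B\chi\in[N,2N^2]$$
determines the maximum cut.

**Step 1: a Hermitian form.** Let $K=(10N)^{9\lceil1/\gamma\rceil}$ and $t=2^{-K}$. Put
$$a=\frac{1-t^2}{1+t^2},\qquad b=\frac{2t}{1+t^2},\qquad\zeta=2ab\le4t,\qquad\vartheta=\frac1{40N^2},\qquad\nu=\frac{\vartheta^2\zeta}{8N^2}.$$
These numbers have polynomial bit length, and $a^2+b^2=1$.

Use $n=2N+3$ variables $u,v,y\in\mathbb C$ and $x,x'\in\mathbb C^N$. With $h=au+\mathrm ibv$, define
$$F=|3u+4v-5y|^2+\sum_{i=1}^N|x_i+x_i'-2h|^2+\nu\,(x-x')^*B(x-x').$$
We also write $F$ for the matrix of this form, and $F^\star$ for its minimum on $\mathbb T^n$.

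**Step 2: its minimum.** We claim that
$$\mathrm{opt}-\tfrac14\le\frac{F^\star}{4\nu\zeta}\le\mathrm{opt}. \tag{17}$$

For the upper bound, take $u=1$, $v=\mathrm i$ and $y=(3+4\mathrm i)/5$. Then $h=a-b$ and $h^2=1-\zeta$. For an optimal sign vector $\chi$, take $x_i=h+\mathrm i\chi_i\sqrt\zeta$ and $x_i'=\bar x_i$. The value is $4\nu\zeta\,\mathrm{opt}\le(\vartheta\zeta)^2$.

For the lower bound, consider a minimizer. Each squared term of $F$ is at most $(\vartheta\zeta)^2$. Put $\omega=\bar uv$, so that
$$|3u+4v|^2=25+24\operatorname{Re}\omega,\qquad|h|^2=1-\zeta\operatorname{Im}\omega .$$
The first term gives $24|\operatorname{Re}\omega|\le12\vartheta\zeta$, and hence $|\operatorname{Im}\omega|\ge1-\vartheta$.

Let $w=x-x'$. We have $|w_i|^2=4-|x_i+x_i'|^2$ and $|x_i+x_i'|+2|h|\le5$. Therefore
$$\big||w_i|^2-4\zeta\operatorname{Im}\omega\big|\le5\vartheta\zeta .$$
This forces $\operatorname{Im}\omega>0$, and so $\big||w_i|^2-4\zeta\big|\le9\vartheta\zeta$.

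Rotate all variables so that $h$ is real and positive; then $h\ge\frac12$. Since $\operatorname{Re}\big(\bar w_i(x_i+x_i')\big)=0$, we get $2h|\operatorname{Re}w_i|\le|w_i|\vartheta\zeta$. In particular, $(\operatorname{Re}w_i)^2\le\vartheta\zeta$. It follows that $\operatorname{Im}w=2\sqrt\zeta\,(\chi+q)$ for a sign vector $\chi$ and a vector $q$ with $\|q\|_\infty\le\frac52\vartheta$. As $B$ is real and positive definite,
$$w^*Bw\ge4\zeta\,(\chi+q)^\top B(\chi+q)\ge4\zeta\,(\mathrm{opt}-10N^2\vartheta).$$
This proves (17).

**Step 3: its spectrum.** The kernel of $F$ is given by $y=(3u+4v)/5$ and $x=x'=h\mathbf 1$, so it has dimension two. Let $\xi_1,\xi_2$ be the kernel vectors with $(u,v)=(1,0)$ and $(0,1)$. Then $X=\xi_1\xi_1^*+\xi_2\xi_2^*$ has unit diagonal, and $\operatorname{Tr}(FX)=0$.

On the subspace $u=v=0$, the form is at least $\nu$ times the squared norm. The vector with $x_1=1$, $x_1'=-1$ and all other entries zero is orthogonal to the kernel and has Rayleigh quotient $2N\nu$. Thus
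$$\nu\le\mu_3(F)\le2N\nu,\qquad1\le\|F\|\le\operatorname{Tr}F=50+6N+2\nu N^2\le60N .$$
Consequently,
$$\frac{\|F\|F^\star}{\mu_3(F)^2}\le\frac{60N\vartheta^2\zeta^2}{\nu^2}\le10^7N^9,\qquad\frac{\|F\|}{\mu_3(F)}\ge\frac1{2N\nu}\ge\frac4t. \tag{18}$$

**Step 4: realization as a pose graph.** Put $G=F/(60N)$, $G^\star=F^\star/(60N)$ and $\varepsilon=\nu^4/(10^6N^2n)$. Take the complete directed graph on $n$ nodes, with unit weights and zero translation measurements. Then
$$Q_{ji}=-z_{(i,j)}-\bar z_{(j,i)}\qquad(i\ne j).$$
Every complex number of modulus at most two is a sum of two points of $\mathbb T$, and $\|G\|\le1$. So in polynomial time we can choose rational rotation measurements such that
$$\|Q-\operatorname{diag}(\lambda^0)-G\|\le\varepsilon,\qquad\text{where }\lambda_i^0=Q_{ii}-G_{ii}.$$
Hence $|f^\star-\sum_i\lambda_i^0-G^\star|\le n\varepsilon$. An $\varepsilon$-approximation of $f^\star$ thus gives $F^\star/(4\nu\zeta)$ to within $\frac18$. By (17), rounding recovers $\mathrm{opt}$.

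It remains to check the spectral conditions. The vector $\lambda^0-\varepsilon\mathbf 1$ is dual feasible, and $d^\star\le\operatorname{Tr}(QX)\le\sum_i\lambda^0_i+n\varepsilon$. Together with Lemma 1, these facts give
$$\|S(\lambda^\star)-G\|\le2\varepsilon+2\sqrt{n\varepsilon},\qquad|\delta(\lambda^\star)-G^\star|\le2n\varepsilon .$$
By the choice of $\varepsilon$, the quantities $\|S(\lambda^\star)\|$, $\mu_3(S(\lambda^\star))$ and $\delta(\lambda^\star)$ are each within a factor two of $\|G\|$, $\mu_3(G)$ and $G^\star$, respectively.

In particular, $S=S(\lambda^\star)$ has at most two zero eigenvalues, and the gap is positive. The matrix $S$ is singular by complementary slackness, and Theorem A excludes a simple zero eigenvalue. So the multiplicity is exactly two. Finally, (18) gives
$$\frac{\|S\|\,\delta(\lambda^\star)}{\mu_3(S)^2}\le(10N)^9\le K^\gamma\le\Big(\log_2\frac{\|S\|}{\mu_3(S)}\Big)^\gamma,$$
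and $|\log\mu_3(S)|=O(K)$. ∎
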